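# How Informative Can the Latest Ratings Be under Persuasion Cascades? Limits, Optimal Rules, and Quality Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the persuasion cascade of Xie, Zhong, Li and Lui, a consumer posts her own opinion with probability $1-\gamma$ and otherwise posts an opinion formed from recent ratings. Persuasion is usually treated as a bias. Yet it is also the only way in which old ratings can reach a reader who sees just the latest $N$. We ask: *(1) How reliably can the latest $N$ ratings separate two products, under the best persuasion rule? (2) How precisely can they reveal product quality?* We assume that all consumers read $N$ ratings, that $0<\gamma<1$, and that every rating level has positive intrinsic probability, and we let $N\to\infty$. For any two distinct products we determine the optimal error exponent. It equals the exponent attainable if every persuaded consumer were *told which product it is*. In particular, it is at least $-\frac12\ln(1-\gamma^2)$, however similar the products are. For binary ratings the optimal rule can be taken monotone, whereas the exponent of rules that ignore the order of the ratings vanishes with the quality gap. Finally, for intrinsic probabilities bounded away from zero, the best worst-case accuracy in estimating the mean opinion is $e^{-\Theta(\gamma^2N)}$, against $N^{-1/2}$ for unbiased ratings. The rules are designed, and we do not claim that consumers follow them.

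**Additional Key Words and Phrases:** Online rating systems, persuasion cascades, Chernoff information, finite memory

## 1 INTRODUCTION

A product may collect thousands of ratings, but a consumer reads only a few recent ones. Xie et al. [14] built a model on this observation and bounded the harm that persuasion does to the average of *all* ratings. The consumers in their model never see that average. They see a window of $N$ ratings, and we study what this window can tell them.

Two examples set the scale. A product is liked by either 49% or 51% of the population, and a reader guesses which from $N$ binary ratings.

*Example 1 (Unbiased Ratings).* Everyone posts her own opinion. The best guess is wrong with probability about $e^{-0.0002N}$.

*Example 2 (An Informed Crowd).* Each consumer, with probability $\gamma=0.4$, is told the answer and posts it. Otherwise she posts her own opinion. Ratings are now positive with probability 0.294 or 0.706, and the error is about $e^{-0.093N}$.

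Persuaded consumers are told nothing. They see the same window as the reader, and they must all respond to it in the same way. They can pass information along, but they can equally pass along a mistake. It is natural to expect their advantage to disappear as the two products become alike. We show that it does not: a suitable persuasion rule attains the exponent of Example 2. Our contributions, under the assumptions of Section 2, are:

- We determine the optimal error exponent for any number of rating levels and any two distinct products. It is the exponent of an informed crowd (Theorem 1).
- For binary ratings, we give one monotone rule, depending only on $\gamma$ and $N$, under which the plain majority of the window has the optimal exponent for every approval rate $p\in[1/3,2/3]$ with $p\ne1/2$ (Theorem 2).
- For binary ratings, we show that the order of the ratings matters. Without it, the exponent vanishes with the quality gap (Proposition 1).
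- We show that the best accuracy for the intrinsic quality is $e^{-\Theta(\gamma^2N)}$, uniformly over intrinsic probabilities bounded away from zero (Theorem 3).

Section 2 states the model. Section 3 treats two products, and Section 4 treats quality estimation. Section 5 reviews earlier work, Section 6 contains the proofs, and Section 7 concludes.

## 2 MODEL ON RECENT RATINGS

### 2.1 Ratings Under Persuasion

Ratings take values in $\mathcal M=\{1,\dots,M\}$, where $M\ge2$. Let $\mathcal O$ be the set of distributions on $\mathcal M$, and let $e_a$ be the point mass at $a$. A product has an intrinsic opinion $\alpha\in\mathcal O$ and quality $A(\alpha)=\sum_m m\alpha_m$.

**Assumption 1.** *The persuasion strength satisfies $0<\gamma<1$, all entries of $\alpha$ are positive, and every consumer reads the latest $N$ ratings.*

A *persuasion rule* is a map $\theta:\mathcal M^N\to\mathcal O$. Writing $\mathcal F_t$ for the history up to time $t$, the ratings satisfy

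$$\mathbb P[R_t=\cdot\mid\mathcal F_{t-1}]=\gamma\,\theta(R_{t-N},\dots,R_{t-1})+(1-\gamma)\alpha .$$

This is the model of [14] with its reading distribution concentrated at $N$. The rule has access to neither $t$ nor $\alpha$. Every conditional probability is at least $\kappa=(1-\gamma)\min_m\alpha_m$, so the window has a unique steady-state law $\pi_\alpha$ on $\mathcal M^N$.

### 2.2 Measuring Informativeness

**Definition 1.** For $\alpha^0\neq\alpha^1$, the *window error* of $\theta$ is

$$\mathcal E(\theta)=\min_{\phi:\mathcal M^N\to\{0,1\}}\max\{\pi_{\alpha^0}(\phi=1),\ \pi_{\alpha^1}(\phi=0)\}.$$

The same rule $\theta$ is used for both products.

Let $D$ denote relative entropy. The Chernoff information [4, Section 11.9] is

$$C(P,Q)=-\min_{0\le s\le1}\ln\sum_mP_m^{1-s}Q_m^{s}=\min_V\max\{D(V\|P),D(V\|Q)\}.$$

It is symmetric and jointly convex. It is the optimal error exponent for testing independent samples from $P$ against independent samples from $Q$.

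Suppose persuaded consumers were told the product, and posted $a$ for product 0 and $b$ for product 1. The best choice of $a$ and $b$ would give the *informed exponent*

$$C^*=\max_{a,b\in\mathcal M}C(P^0_a,P^1_b),\qquad P^j_a=\gamma e_a+(1-\gamma)\alpha^j .$$

### 2.3 Motivating Questions

1. *How close to $C^*$ can uninformed consumers come?*
2. *Can the rule be monotone? Can it ignore the order of the ratings?*
3. *How accurately does one window determine $A(\alpha)$?*

All limits below are taken as $N\to\infty$ with the other parameters fixed.

## 3 ANALYZING THE RECENT RATINGS

### 3.1 The Optimal Error Exponent

**Theorem 1.** *Let $\alpha^0\ne\alpha^1$ satisfy Assumption 1.*

*(i) Every rule has $\mathcal E(\theta)\ge e^{-NC^*-O(\sqrt N)}$. This remains true if different rules are allowed for the two products.*

*(ii) Some deterministic rule, depending on $\gamma$, $N$ and the pair $(\alpha^0,\alpha^1)$, has $\mathcal E(\theta)\le e^{-NC^*+o(N)}$. From any initial window, its test obeys this bound at every time after $\exp(O(\ln^6N))$.*

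*(iii) If $M=2$, the rule in (ii) can be taken monotone: raising a rating in the window never lowers the persuaded opinion.*

**Corollary 1.** *For such a pair, $C^*\ge\max\{C(\alpha^0,\alpha^1),\,-\frac12\ln(1-\gamma^2)\}$.*

**Remark:** Optimal persuasion is therefore never worse than unbiased rating. Moreover, the optimal exponent is discontinuous: it is zero for identical products and bounded away from zero for all other pairs. Since the initial window is arbitrary, the bound in (ii) also returns after any finite injection of fake ratings.

### 3.2 The Echo Rule

By default, a persuaded consumer follows the verdict of the recent ratings. But if the oldest part of her window contains a convincing streak, she repeats it, and the streak comes out slightly longer. A streak stays convincing only while the honest opinions mixed into it support it. Correct streaks therefore grow until they overturn a wrong verdict, and incorrect streaks die.

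Put

$$\ell=2\lceil\ln^3N\rceil+1,\qquad L=\ell^2,\qquad d=N-2L,\qquad n=k\ell,$$

where $k$ is the largest odd integer with $k\ell\le N-4L$. Choose distinct levels $a_0,a_1$, sets $G_0,G_1\subseteq\mathcal M^\ell$, and a score $g:\mathcal M^\ell\to\mathbb R$ with $\max|g|=O(\ell)$. Define

$$B_t=(R_{t-\ell+1},\dots,R_t),\qquad S_t=\sum_{i=0}^{k-1}g(B_{t-i\ell}).$$

Time $t$ is *$j$-typical* if $B_t\in G_j$. A *$j$-streak* is an interval of at least $L$ consecutive $j$-typical times. A time is *$j$-marked* if it lies within distance $\ell$ of a $j$-streak.

**Definition 2.** Under the *echo rule*, the persuaded opinion of consumer $t$ is $a_{U_t}$, where

$$U_t=\begin{cases}j,&\text{if } t-d \text{ is } j\text{-marked and not }(1-j)\text{-marked},\\ \mathbf 1\{S_{t-1}>0\},&\text{if } t-d \text{ has both marks or neither.}\end{cases}$$

The marks of a time $i$ depend only on the ratings in $(i-2L,i+2L)$. Hence $U_t$ is a function of the window.

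Fix $\alpha$, and let $P=\gamma e_{a_0}+(1-\gamma)\alpha$ and $P'=\gamma e_{a_1}+(1-\gamma)\alpha$. A *steered block* is a sequence of $\ell$ ratings, each of which has conditional law $P$ or $P'$ given the past. The choice between them may depend on the past.

**Lemma 1.** *Suppose there are constants $E>0$ and $\lambda>c>0$ such that, for all large $N$:*

- *(D1) $P^{\otimes\ell}(G_0)\ge1-e^{-c\ell}$.*
- *(D2) $P^{\otimes\ell}(G_1)\le e^{-\lambda\ell}$, and every steered block lies in $G_1$ with probability at most $e^{-c\ell}$.*
- *(D3) $\mathbb Ee^{g}\le2e^{-E\ell}$ under $P^{\otimes\ell}$, and $\mathbb Ee^{g}\le2e^{(\lambda-E)\ell}$ for every steered block.*

*Then there is $T=\exp(O(\ln^6N))$ such that, uniformly over initial windows, $t\ge T$ and $x\ge0$,*

$$\mathbb P[S_t\ge-x]\le e^{x-NE+o(N)}.$$

*The same holds with the labels 0 and 1 exchanged and $g,S_t$ replaced by $-g,-S_t$.*

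**Remark:** The same $\lambda$ occurs in (D2) and (D3). The improbability of creating a false streak pays for all the damage it can do to the test. This is why no part of the exponent is lost.

### 3.3 Binary Ratings

Let $M=2$, and let $p=\alpha_2$ be the approval rate. Here the rule need not be tuned to a pair of products, and the reader need only count.

**Theorem 2.** *Fix $\gamma\in(0,1)$. There are monotone rules $\theta_N$, symmetric in the two levels and independent of $p$, with the following property. For every $p\in[1/3,2/3]\setminus\{1/2\}$, the intrinsically preferred level fails to hold a strict majority of the window with steady-state probability*

$$(1-\mu^2)^{N/2+o(N)},\qquad \mu=\gamma+(1-\gamma)|2p-1| .$$

*No rule gives this event a larger exponent.*

Call a rule *order-blind* if it depends only on the number of positive ratings in the window. Examples are following the majority and the herding rule in Equation (2) of [14].

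**Proposition 1.** *Let $M=2$, and let the two approval rates be $0<p<\tilde p<1$. Every order-blind rule has*

$$\mathcal E(\theta)\ge\tfrac12e^{-(N+1)\Delta/2},\qquad \Delta=\ln\frac{\tilde p(1-p)}{p(1-\tilde p)} .$$

**Remark:** In the setting of Section 1, the exponent is 0.0002 without persuasion, at most 0.041 for order-blind rules, and 0.093 for the echo rule. As the approval rates approach $1/2$, the first two tend to zero and the third tends to 0.087.

**Summary of two products.** Uninformed persuasion attains the exponent of informed persuasion. With binary ratings, monotonicity costs nothing, but nearly equal products require the order of the ratings.

## 4 INFERRING THE PRODUCT QUALITY

Now let $\alpha$ range over $\mathcal O_\eta=\{\alpha\in\mathcal O:\min_m\alpha_m\ge\eta\}$, where $0<\eta\le1/(2M)$. From $N$ unbiased ratings, $A(\alpha)$ can be estimated only to order $N^{-1/2}$.

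**Theorem 3.** *Fix $M$, $\gamma\in(0,1)$ and $\eta$, and let $c_0=1/20000$. For all large $N$:*

*(i) There are a deterministic rule and an estimator $\hat A:\mathcal M^N\to\mathbb R$ such that, for all $\alpha\in\mathcal O_\eta$,*

$$\pi_\alpha\big(|\hat A-A(\alpha)|>e^{-c_0\gamma^2N}\big)\le e^{-c_0\gamma^2N}.$$

*(ii) For every rule and estimator, some $\alpha\in\mathcal O_\eta$ has*

$$\pi_\alpha\big(|\hat A-A(\alpha)|>e^{-10M\gamma^2N}\big)\ge\tfrac12 .$$

**Remark:** A window of $N$ ratings can be worth exponentially many unbiased ratings. The rule in (i) stores a running average in an error-correcting code. It is not claimed to be monotone, and its guarantee is for the steady state, which the proof reaches after exponentially many ratings. Theorem 3 determines the order of the exponent, not its constant.

## 5 RELATED WORK

The model is due to Xie et al. [14], who study convergence of the cumulative rating and inference from the whole history. The closest work on a window of recent actions is by Antić and Pei [1]. In their game some agents know the state, and they show that imitation by uninformed agents can make herds more informative in equilibrium. They treat a fixed window, mainly with agents who see counts. We impose no equilibrium condition and let nobody know the state, and we determine the limit over all rules.

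Hellman and Cover [8] solved hypothesis testing with a reliable finite memory, and Leighton and Rivest [10] treated estimation; see the survey [2]. In our problem there is no separate memory. Each rating must serve as both sample and storage, and it is overwritten with probability $1-\gamma$. Learning from a bounded number of past decisions with time-dependent rules is studied in [3, 5], and with corrupted decisions in [15]. Our rules have no clock. We know of no earlier error exponent for the optimal time-invariant rule on a noisy window.

Several ingredients are borrowed.

- Theorem 1(i) is a form of Hayashi's result [7] that adaptivity does not improve the Chernoff exponent for classical channels. We include a short proof.
- Ling and Scarlett [11] proved a result of similar spirit for a relay that must learn a bit while teaching it, using blocks and a known horizon.
- Clipped likelihood ratios go back to Huber [9].
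- Proposition 1 applies the likelihood-ratio spread argument of [8] to a product formula, versions of which appear in [1, 12].
- Theorem 3(i) uses the ideas of comma-free codes [6] and of computation with unreliable parts [13].

The main new step is the echo rule together with Lemma 1.

## 6 PROOFS OF LEMMAS AND THEOREMS

**Proof of Lemma 1:** Let

$$H=\{y\in G_0\setminus G_1:\ g(y)\le-E\ell+\sqrt\ell\}.$$

By (D1)–(D3) and Markov's inequality, $P^{\otimes\ell}(H^c)\le2e^{-c\ell}+2e^{-\sqrt\ell}=o(N^{-2})$. Call a time $\sigma\ge2N$ *clean* if $B_t\in H$ for all $t\in(\sigma-2N,\sigma]$.

*Step 1: clean times recur.* Condition on any past at time 0. Modify the process by forcing $U_t=0$ on $(N,N+2L]$. By a union bound, with probability at least $1/2$ in the modified process, both of the following hold for the blocks $B_t$ with $\ell\le t\le N^2$:

- none of them lies in $G_1$;
- each one throughout which $U=0$ lies in $H$.

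On this event no time in $[2\ell,N^2-\ell]$ is 1-marked. Suppose $U=0$ on an interval $[u,v]\subseteq(N,N^2-N]$ of length at least $2L$. Then $[u+\ell-1,v]$ is a 0-streak, so all of $[u,v+\ell]$ is 0-marked. Hence $U=0$ on $[u+d,v+d+\ell]$, which is longer by $\ell$.

Start from the forced interval and repeat this $\lceil3N/\ell\rceil$ times. We obtain an interval of length at least $3N$, ending before $N^2-N$, on which $U=0$. Its right endpoint is clean.

Every rating sequence is at least $\kappa^{2L}$ times as likely in the original process as in the modified one. So any period of $N^2$ steps contains a clean time with conditional probability at least $\kappa^{2L}/2$. Put $T=N^4\lceil2\kappa^{-2L}\rceil$. An interval of length $T$ then has no clean time with probability at most $e^{-N^2}$.

*Step 2: false streaks stay rare.* Shift time so that 0 is clean, and condition on the past. For $t>0$ use the *frozen rule*, under which $U_t=1$ exactly when $t-d$ is 1-marked and not 0-marked.

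For $t>-d$, divide $(t,t+n]$ into $k$ blocks of length $\ell$. Let $Y_t$ count those whose ratings lie in $G_1$. Let $Z_t$ count those containing a time $i$ for which $i-d$ is 1-marked. Since 0 is clean, $Z_t=0$ for $-d<t\le0$.

Because $n\le d-2L$, both $Z_t$ and the values $U_i$ at positive times $i\in(t,t+n]$ are $\mathcal F_t$-measurable. Thus, given $\mathcal F_{\max(t,0)}$:

- the blocks lying after time 0 are independent and steered, and all but at most $Z_t$ of them have law $P^{\otimes\ell}$;
- the blocks ending by time 0 lie in $H$;
- at most one further block straddles time 0.

By (D2),

$$\mathbb E\big[e^{\lambda\ell Y_t}\mid\mathcal F_{\max(t,0)}\big]\le e^{\lambda\ell}\,2^k\,e^{(\lambda-c)\ell Z_t}.\tag{1}$$

Now $Z_{t+d}$ counts the blocks of $(t,t+n]$ that contain a 1-marked time. At most $n/L+3$ maximal 1-streaks come within distance $\ell$ of this interval. A block marked by a streak $[u,v]$ ends in $[u-\ell,v+2\ell-1]$. If it ends in $[u,v]$, it lies in $G_1$, and at most three blocks end in the rest of that range. Therefore

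$$Z_{t+d}\le Y_t+3(n/L+3).\tag{2}$$

Put $\Phi_t=\mathbb Ee^{\lambda\ell Z_t}$. Equations (1) and (2) and Jensen's inequality give

$$\ln\Phi_{t+d}\le\varepsilon+(1-c/\lambda)\ln\Phi_t,\qquad \varepsilon=O(N/\ell).$$

Since $\Phi_t=1$ on $(-d,0]$, induction gives $\ln\Phi_t\le\lambda\varepsilon/c=o(N)$ for all $t>-d$.

Apply (D3) to the same division into blocks. For every $t\ge-n$,

$$\mathbb Ee^{S_{t+n}}\le e^{O(\ell)}\big(2e^{\sqrt\ell}\big)^ke^{-nE}\,\Phi_t=e^{-NE+o(N)}.\tag{3}$$

*Step 3: removing the freeze.* The echo rule and the frozen rule choose the same $U_t$ whenever $S_{t-1}<0$. Started at a clean time, they therefore give the same law to the first time at which $S\ge-x$. Stop at the first clean time in $(t-T,t]$. Step 1, Equation (3) and a union bound give

$$\mathbb P[S_t\ge-x]\le e^{-N^2}+Te^{x-NE+o(N)} .$$

As $\ln T=O(\ln^6N)$, the claim follows. The behavior of the rule at $S=0$ was never used, so the labels can be exchanged. □

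**Proof of Theorem 1:** *(i)* Under $\pi_{\alpha^j}$, the conditional law of an entry given the earlier entries has the form $\gamma\vartheta+(1-\gamma)\alpha^j$ with $\vartheta\in\mathcal O$. By convexity, the two conditional laws at any prefix have Chernoff information at most $C^*$. Choose a distribution whose relative entropy with respect to each is at most $C^*$. These choices define a law $V$ on $\mathcal M^N$.

Under $V$, the variable $\ln(V/\pi_{\alpha^j})$ is a sum of $N$ terms with conditional means at most $C^*$. Their conditional variances are at most a constant $v$, because the denominators are bounded below. By Chebyshev's inequality, with $V$-probability at least $1/2$, both sums are at most $NC^*+2\sqrt{vN}$. Hence

$$2\mathcal E(\theta)\ge\sum_y\min_j\pi_{\alpha^j}(y)\ge\tfrac12e^{-NC^*-2\sqrt{vN}} .$$

We did not use that the two rules are the same.

*(ii)* Let $(a_0,a_1)$ attain $C^*$. If $a_0=a_1$, the constant rule makes the ratings independent, and Chernoff's theorem applies. Suppose then that $a_0\ne a_1$.

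We may assume that $\alpha^1-\alpha^0$ is not a positive multiple of $e_{a_0}-e_{a_1}$. Otherwise, $P^0_{a_0}$ and $P^1_{a_1}$ both lie on the segment joining $P^0_{a_1}$ to $P^1_{a_0}$. By convexity and symmetry of $C$, the swapped pair also attains $C^*$, and we use it instead.

Write $Q_j=P^j_{a_j}$ and $Q_j'=P^j_{a_{1-j}}$. For either $j$, the point $Q_j$ lies on the segment $[Q_{1-j},Q'_{1-j}]$ only if

$$(1-\gamma)(\alpha^1-\alpha^0)=u\,(e_{a_0}-e_{a_1})\quad\text{for some }u\in[0,\gamma].$$

We have excluded this. So there is $f_j:\mathcal M\to\mathbb R$ with positive mean under $Q_j$ and negative mean under both $Q_{1-j}$ and $Q'_{1-j}$.

Let $r=\ln(Q_1/Q_0)$, and choose $s\in(0,1)$ with

$$\mathbb E_{Q_0}e^{sr}=\mathbb E_{Q_1}e^{-(1-s)r}=e^{-C^*}.$$

As $r$ is not constant, Jensen's inequality is strict and gives

$$\lambda_0:=\frac{C^*}{1-s}<\mathbb E_{Q_1}r,\qquad \lambda_1:=\frac{C^*}{s}<-\mathbb E_{Q_0}r .\tag{4}$$

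Extend $r,f_0,f_1$ to blocks by summation, and put

$$G_1=\{r\ge\lambda_0\ell,\ f_1\ge0\},\qquad G_0=\{r\le-\lambda_1\ell,\ f_0\ge0\}.$$

Let $g$ be the block value of $r$ clipped to $[-\lambda_1\ell,\lambda_0\ell]$.

Multiplying $g$ by a positive constant does not change the echo rule. For product 0 we apply Lemma 1 to the score $sg$, with $E=C^*$, $\lambda=\lambda_0$ and a small $c$.

- (D1) follows from (4), the choice of $f_0$ and Hoeffding's inequality.
- The first part of (D2) is Markov's inequality, since $e^r$ has mean 1 under $Q_0^{\otimes\ell}$. The second part is Azuma's inequality for $f_1$.
- (D3) follows from the pointwise bounds $e^{sg}\le e^{sr}+e^{-C^*\ell}$ and $e^{sg}\le e^{s\lambda_0\ell}=e^{(\lambda_0-C^*)\ell}$.

For product 1, apply the exchanged form of the lemma to $(1-s)g$, with $\lambda=\lambda_1$. The test $\mathbf 1\{S_t>0\}$ thus has both errors at most $e^{-NC^*+o(N)}$ for $t\ge T$. Starting in the steady state gives the bound on $\mathcal E(\theta)$.

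*(iii)* A constant rule is monotone. In the other case, label the products so that $\alpha^1_2>\alpha^0_2$. The normalization in (ii) forces $(a_0,a_1)=(1,2)$. Then $r$ and $f_1$ are increasing and $f_0$ is decreasing. The value $U_t$ is the majority of three increasing indicators: that $t-d$ is 1-marked, that it is not 0-marked, and that $S_{t-1}>0$. □

**Proof of Corollary 1:** The pair $(\alpha^0,\alpha^1)$ is a convex combination of the pairs $(P^0_a,P^1_b)$, which gives the first bound. For the second, let $J=\{m:\alpha^1_m>\alpha^0_m\}$, and take $a\notin J$ and $b\in J$. Then $P^1_b(J)-P^0_a(J)\ge\gamma$. Now use the standard inequality $\sum_m\sqrt{P_mQ_m}\le\sqrt{1-d_{TV}(P,Q)^2}$. □

**Proof of Theorem 2:** Relabel the levels as $a_0=-1$ and $a_1=+1$. Use the echo rule with

$$g(y)=\sum_iy_i,\qquad G_1=\{g\ge\gamma\ell\},\qquad G_0=\{g\le-\gamma\ell\}.$$

It is monotone as above, and it is symmetric because $n$ is odd.

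Assume $p<1/2$, and put $h=\mu-\gamma\in(0,(1-\gamma)/3]$. The laws $P$ and $P'$ have means $-\mu$ and $\gamma-h$. This gives (D1) and the second part of (D2).

Let $u=\operatorname{artanh}\mu$ and $E=-\frac12\ln(1-\mu^2)$. Direct calculation gives

$$\mathbb E_Pe^{uy}=e^{-E}<\mathbb E_{P'}e^{uy}=e^{E}(1+\gamma^2-h^2).$$

So (D3) holds for the score $ug$, with $\lambda=2E+\ln(1+\gamma^2-h^2)>0$.

Write $D(x\|y)$ for the relative entropy between the laws on $\{\pm1\}$ with means $x$ and $y$. By the Chernoff bound, the first part of (D2) holds if $\lambda\le D(\gamma\|-\mu)$. Since

$$D(\gamma\|-\mu)+D(\gamma\|\mu)=2D(\gamma\|0)+2E,$$

this condition is equivalent to

$$\ln(1+\gamma^2-h^2)+D(\gamma\|\mu)\le2D(\gamma\|0).\tag{5}$$

By its power series, the right side is at least $\gamma^2+\gamma^4/6$. Also,

$$D(\gamma\|\mu)=\int_\gamma^\mu\frac{x-\gamma}{1-x^2}\,dx\le\frac{h^2}{2(1-\mu^2)} .$$

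So the left side of (5) is at most $\gamma^2+h^2(2\mu^2-1)/(2(1-\mu^2))$. This proves (5) when $\mu^2\le1/2$. Otherwise $\gamma\ge(3\mu-1)/2>1/2$. Using $h\le(1-\mu)/2$, we get

$$\frac{h^2(2\mu^2-1)}{2(1-\mu^2)}\le\frac{(1-\mu)(2\mu-1)}{8(1+\mu)}\le\frac1{96}\le\frac{\gamma^4}{6}.$$

Thus (5) holds in both cases.

If the window has a nonnegative sum, then $S_t\ge-(N-n)$, and $N-n=o(N)$. Lemma 1 bounds the probability of this by $e^{-NE+o(N)}$.

Conversely, under any rule the window stochastically dominates $N$ independent signs with mean $-\mu$. Cramér's theorem gives the matching lower bound. □

**Proof of Proposition 1:** Let $q_i$ be the probability of a positive rating after a window with $i$ positive ratings. For $y\in\mathcal M^{N+1}$ with $|y|$ positive entries, define

$$\nu(y)\propto\prod_{i=0}^{|y|-1}\frac{q_i}{1-q_i}.$$

This law is exchangeable, and its last coordinate has the correct conditional law given the first $N$. Its $N$-coordinate marginal is therefore the steady state.

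Passing from $p$ to $\tilde p$ multiplies each factor by a number in $[1,e^\Delta]$. So $\ln(\tilde\nu/\nu)$ takes values in some $[-w_1,w_2]$ with $w_1,w_2\ge0$ and $w_1+w_2\le(N+1)\Delta$. Hence

$$\sum_y\min\{\nu(y),\tilde\nu(y)\}\ge\max\{e^{-w_1},e^{-w_2}\}\ge e^{-(N+1)\Delta/2}.$$

Taking marginals cannot decrease the left side. □

**Proof of Theorem 3:** *(i)* In this proof only, put $n=\lfloor N/2\rfloor$, $\ell=\lceil\sqrt n\rceil$ and $T=\lceil e^{\gamma^2n/2500}\rceil$.

*The machine.* Its states are integer triples $z=(i,v,w)$ with $0\le i<T$ and $0\le v,w\le MT$. On input $R\in\mathcal M$, put $v'=\min(v+R,MT)$. The machine moves to $(i+1,v',w)$ if $i<T-1$, and to $(0,0,v')$ otherwise. After at least $2T$ moves from any state, $w$ is a sum of $T$ consecutive inputs that excludes the first input. There are $K=O(T^3)$ states.

*The code.* Choose words $c^z\in\{\pm1\}^n$, each ending in $-1$, and let $\omega$ be one of them. We require:

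- (W1) $|\sum_ic^z_i|\le\gamma n/16$ for all $z$.
- (W2) $|\sum_{i=1}^{n-j}c^z_ic^{z'}_{i+j}|\le n/8$ for all $z,z'$ and $0\le j<n$, unless $z=z'$ and $j=0$.
- (W3) Each subword of $\omega$ of length $\ell$ has sum at most $\gamma\ell/16$ in absolute value. Two such subwords at different positions have inner product at most $\ell/2$.

Choose all symbols but the last independently and uniformly. Apart from at most one term, each sum above consists of independent uniform signs. By Hoeffding's inequality, the probability that some requirement fails is

$$O\big(Ke^{-\gamma^2n/512}+nK^2e^{-n/128}+n^2e^{-\Omega(\sqrt n)}\big)=o(1).$$

So such a code exists.

*The rule.* The persuaded opinion is level 1 or level $M$, recorded as $U_t=-1$ or $+1$. Put $X_t=\mathbf 1\{R_t=M\}-\mathbf 1\{R_t=1\}$. Then

$$X_t=\gamma U_t+b+\xi_t,$$

where $b=(1-\gamma)(\alpha_M-\alpha_1)$ and the $\xi_t$ are martingale differences with conditional range at most 2. Say that time $t$ *closes* $z$ if $\langle c^z,X_{(t-n,t]}\rangle\ge7\gamma n/8$.

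Consumer $t+1$ finds the latest $t'\in(t-n,t]$ that closes a state $z$, breaking ties in a fixed order. She uses $U_{t+1}=c^{z^+}_{t+1-t'}$, where $z^+$ is the successor of $z$ on input $R_{t'}$. If there is no such $t'$, she finds $i\in[\ell,n)$ maximizing $\langle\omega_{(i-\ell,i]},X_{(t-\ell,t]}\rangle$ and uses $U_{t+1}=\omega_{i+1}$.

The estimator is $\hat A=(w/T-\gamma)/(1-\gamma)$, where $w$ is taken from the state $z$ found in this way. It is 0 if none is found. Both the rule and the estimator depend only on the window.

*The machine runs correctly.* Run the cascade for $5nT$ steps from any window. By Azuma's inequality, outside an event of probability $10nTKe^{-\gamma^2n/512}\le e^{-\gamma^2n/3000}$,

$$|\langle c^z,\xi_{(t-n,t]}\rangle|\le\gamma n/16\quad\text{for all }z\text{ and }n\le t\le5nT.\tag{6}$$

Given (6) and (W1), time $t$ closes $z$ if $U_{(t-n,t]}=c^z$. It closes $z$ only if these two words have inner product at least $3n/4$, that is, differ in at most $n/8$ places. By (W2), each time closes at most one state.

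Suppose $t\ge n$ closes $z$, and $0<j<n$. If no time in $(t,t+j)$ closes a state, then $U_{(t,t+j]}$ is a prefix of $c^{z^+}$. For every $z'$, two uses of (W2) give

$$\langle c^{z'},U_{(t+j-n,t+j]}\rangle\le(n/8+2\cdot n/8)+n/8<3n/4 .$$

So $t+j$ closes no state. By induction, the next closing time is $t+n$, and it closes $z^+$.

*The machine starts.* Given any past at time 0, force $U$ to equal the first $\ell$ symbols of $\omega$ on $(2n,2n+\ell]$. By Azuma's inequality, with probability at least $1/2$ in this modified process, both of the following hold:

- $|\langle\omega,\xi_{(2n,3n]}\rangle|\le\gamma n/16$;
- every length-$\ell$ segment of $\xi$ in $(2n,3n]$ has inner product at most $\gamma\ell/16$, in absolute value, with every length-$\ell$ subword of $\omega$.

Suppose no time in $[n,3n)$ closes a state. By (W3), at each step the correct position in $\omega$ scores at least $7\gamma\ell/8$, and every other position scores at most $5\gamma\ell/8$. The rule therefore completes $\omega$, and time $3n$ closes a state.

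Undoing the forcing costs a factor $\kappa^\ell$. Repeating over $T$ periods, some $\sigma\in[n,3nT]$ closes a state, except with probability $\exp(-T\kappa^\ell/2)$. Here $\kappa\ge(1-\gamma)\eta$, so this is doubly exponentially small.

*Accuracy.* On these events, the register $w$ read at time $5nT$ is a sum of $T$ ratings spaced $n$ apart. Each has $U=-1$, and hence conditional mean $\gamma+(1-\gamma)A(\alpha)$. Apply Azuma's inequality to the centered ratings along each of the at most $5nT$ possible progressions. Outside a further event of probability $10nTe^{-2T^{1/3}}$,

$$|\hat A-A(\alpha)|\le MT^{-1/3}/(1-\gamma).$$

For large $N$, this error and the total exceptional probability are both below $e^{-c_0\gamma^2N}$. Starting in the steady state proves (i).

*(ii)* Let $\bar\alpha$ be uniform on $\mathcal M$. Consider $\alpha=\bar\alpha+x(e_M-e_1)$ for $0\le x\le\gamma/(2M)$. These lie in $\mathcal O_\eta$. Every conditional rating law is within Euclidean distance $2\gamma$ of $\bar\alpha$. Bounding relative entropy by the $\chi^2$-divergence and using the chain rule gives

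$$D(\pi_\alpha\|\bar\alpha^{\otimes N})\le4M\gamma^2N .$$

Take $J=\lceil e^{9M\gamma^2N}\rceil$ equally spaced values of $x$. For large $N$, their qualities differ pairwise by more than $2e^{-10M\gamma^2N}$. By Fano's inequality, any procedure identifies a uniformly chosen one with probability at most $(4M\gamma^2N+\ln2)/\ln J<1/2$. This proves (ii). □

## 7 CONCLUSION

When all consumers read the same number of recent ratings, persuasion can act as a memory. With a suitable rule, the window separates any two distinct products at the exponent of a crowd that knows the answer, and it reveals the intrinsic quality with exponentially small error. These results are asymptotic, and our constructions need windows far longer than those people read. The exact constant in Theorem 3 remains open, as does the optimal exponent when consumers read different numbers of ratings.

## REFERENCES

[1] N. Antić and H. Pei. 2026. Informative imitation. arXiv:2610.25539.

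[2] T. Berg, O. Ordentlich, and O. Shayevitz. 2024. Statistical inference with limited memory: A survey. arXiv:2312.15225.

[3] T. M. Cover. 1969. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40, 828–835.

[4] T. M. Cover and J. A. Thomas. 2006. *Elements of Information Theory* (2nd ed.). Wiley.

[5] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis. 2012. On learning with finite memory. arXiv:1209.1122.

[6] S. W. Golomb, B. Gordon, and L. R. Welch. 1958. Comma-free codes. *Canadian Journal of Mathematics* 10, 202–209.

[7] M. Hayashi. 2009. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Transactions on Information Theory* 55, 3807–3820.

[8] M. E. Hellman and T. M. Cover. 1970. Learning with finite memory. *Annals of Mathematical Statistics* 41, 765–782.

[9] P. J. Huber. 1965. A robust version of the probability ratio test. *Annals of Mathematical Statistics* 36, 1753–1758.

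[10] F. T. Leighton and R. L. Rivest. 1986. Estimating a probability using finite memory. *IEEE Transactions on Information Theory* 32, 733–742.

[11] Y. H. Ling and J. Scarlett. 2021. Optimal rates of teaching and learning under uncertainty. *IEEE Transactions on Information Theory* 67.

[12] O. V. Usatenko and V. A. Yampol'skii. 2003. Binary N-step Markov chains and long-range correlated systems. *Physical Review Letters* 90, 110601.

[13] J. von Neumann. 1956. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.

[14] H. Xie, M. Zhong, Y. Li, and J. C. S. Lui. 2021. Understanding persuasion cascades in online product rating systems: Modeling, analysis, and inference. *ACM Transactions on Knowledge Discovery from Data* 15, 3, Article 36.

[15] Z. Zhang, E. K. P. Chong, A. Pezeshki, and W. Moran. 2012. Hypothesis testing in feedforward networks with broadcast failures. arXiv:1211.4518.
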